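\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\title{Group Lasso oracle inequalities for generalized linear models\\
with an unknown link and non-Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Loubes and Gamboa proved oracle inequalities for the Group Lasso in
generalized linear models with bounded covariates. Their theorem needs a known
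exponential family, its canonical link and a bounded parameter. We obtain the
same inequalities without these three assumptions, by solving $O(\log n)$
convex Group Lasso problems. For log-concave covariates the link may be any
unknown nondecreasing function, even a discontinuous one. For Lipschitz links
we only need an identifiability condition. The error contains no nonparametric
term. With $m^*$ active groups of size $d$ and a well-conditioned design it is
of order $m^*(d+\log(pn))/n$, which is the minimax order for a known link when
$\log(pn)$ is comparable to the logarithm of the number of groups per active
group. We apply the result to Poisson regression with unknown overdispersion
and arbitrarily strong signal.
\end{abstract}

\section{Introduction}

When covariates outnumber observations and come in natural blocks, a standard
estimator is the Group Lasso of Yuan and Lin \cite{YL}. Its theory for linear
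regression was developed by Lounici, Pontil, van de Geer and Tsybakov
\cite{LPGT} and by Negahban, Ravikumar, Wainwright and Yu \cite{NRWY}, under
restricted eigenvalue conditions of the type introduced in \cite{BRT}.

Blaz\`ere, Loubes and Gamboa \cite{BLG} treated generalized linear models.
Suppose that there are $G$ groups, that the active ones contain $\gamma^*$
covariates, and that the Group Stabil condition holds with constant $k$. Their
main theorem bounds the estimation error by $Cr_n\gamma^*/k$ and the prediction
error by $Cr_n^2\gamma^*/k$, with $r_n^2=\log G/n$. The constant depends on a
bound $B$ for the norm of the parameter, exponentially so in Poisson
regression. Sharper rates are available for logistic and other Lipschitz losses
\cite{BK,Ded}, and self-concordance improves the constants \cite{Bach,OB}.
Ning, Zhao and Liu \cite{NZL} allow an unknown exponential family but keep its
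canonical link. None of these results recovers the parameter when the link is
wrong.

With an unknown link one has a single-index model, for which the known results
are of three kinds. First, simple convex estimators keep the parametric rate if
the design is Gaussian or elliptical \cite{LD,PV,GMW}, or has a known density
\cite{YBL}. For other designs a bias remains \cite{ALPV}. Second, rank, score
and profile least squares estimators allow general designs
\cite{She,BGH,Rad}, but they are defined by nonconvex problems. Third, there
are polynomial-time methods for general designs, starting with the Isotron
\cite{KS,KKKS}, and their rates are slower than parametric. The closest to our
setting is that of Dai, Song, Barber and Raskutti \cite{DSBR}. For a sparse
parameter and a Lipschitz monotone link, their squared error is of order
$n^{-2/3}$ up to logarithms.

We prove that the inequalities of \cite{BLG}, with their rate $1/n$, can be
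attained in polynomial time when the link, the law of the response and the law
of the covariates are all unknown. No symmetry of the design is assumed. To our
knowledge this is new even for groups of size one. The estimator is not the
penalized likelihood, and an unknown link requires a condition on the design in
addition to the Group Stabil condition. We show by examples that neither change
can be avoided.

Section~\ref{s:model} introduces the model and the estimator.
Section~\ref{s:main} contains the main theorem and a lower bound.
Section~\ref{s:appl} deals with Poisson regression and with canonical models
whose family is unknown. The longer proofs are in the Appendix.

\section{Group sparse selection when the link may be unknown}\label{s:model}

\subsection{The model}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\R^p\times\R$. The
coordinates are split into $G$ groups of sizes $d_1,\dots,d_G$. We write $v^g$
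for the $g$th block of $v$ and set
\[
\|v\|_R=\sum_{g}\sqrt{d_g}\,\|v^g\|_2,\qquad
\|v\|_*=\max_g\|v^g\|_2/\sqrt{d_g},\qquad \|v\|_Q^2=v^TQv
\]
for a positive semidefinite matrix $Q$. The first two norms are dual to each
other, $\|v\|_1\le\|v\|_R$ and $\|v\|_*\le\|v\|_\infty$.

Fix a nondecreasing function $\tau:\R\to[0,1]$ and let $Z=\tau(Y)$. For binary
or count data one can take $\tau(y)=\one\{y>0\}$. We always assume:
\begin{itemize}
\item (A.1) $\|X\|_\infty\le L$ almost surely, where $L\ge1$.
\item (A.2) $\E(Z|X)=\mu(\xi)$, where $\xi=\beta^{*T}X$, $\beta^*\ne0$, and
$\mu$ is nondecreasing with values in $[0,1]$.
\end{itemize}
We call $\mu$ the link. Assumption (A.2) holds for every $\tau$ as soon as the
conditional law of $Y$ is a stochastically increasing function of $\xi$. This
covers every natural exponential family with every increasing link, and it
requires no moment of $Y$.

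We consider three settings. The first is that of \cite{BLG}.
\begin{itemize}
\item (S1) \emph{Known canonical model.} Given $X$, the law of $Y$ is
$e^{y\xi-\psi(\xi)}F(dy)$, where $F$ is known and $\tau$ is not $F$-almost
surely constant. Moreover $\|\beta^*\|_R\le B$, and $[-LB,LB]$ lies in the
interior of the natural parameter space. Here $\Sigma=\E(XX^T)$.
\end{itemize}
When the natural parameter space is open, the condition on $[-LB,LB]$ holds
whenever the tuning parameter of \cite{BLG} is finite.

In the other two settings $\mu$ is unknown, so it absorbs the origin and the
scale of $\xi$. We then put $\Sigma=\Cov(X)$ and $b=\Cov(X,Z)$, and require
\begin{equation}\label{eq:norm}
b^T\beta^*=1,\qquad \|\beta^*\|_\Sigma\le M .
\end{equation}
The equality fixes the scale. The inequality says that the standardized index
has covariance at least $1/M$ with $Z$. It is therefore a \emph{lower} bound on
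the signal, and no upper bound is assumed. Since $Z\in[0,1]$, we have
$|b^Tv|\le\|v\|_\Sigma/2$ for all $v$. In particular $\|\beta^*\|_\Sigma\ge2$.
For $\|\beta\|_\Sigma>0$ let
\[
\sigma(\beta)=\big(1-\operatorname{Corr}(\beta^TX,\xi)^2\big)^{1/2}
\]
be the sine of the angle between $\beta$ and $\beta^*$.
\begin{itemize}
\item (S2) \emph{Unknown Lipschitz link.} The function $\mu$ is $M$-Lipschitz
and has slope at least $1/M$ on some closed interval $J$. If $\pi$ denotes the
projection onto $J$, then
\begin{equation}\label{eq:ident}
\E\Var\big(\pi(\xi)\,|\,\beta^TX\big)\ge\sigma(\beta)^2/M
\qquad\text{whenever }\|\beta\|_\Sigma>0 .
\end{equation}
\item (S3) \emph{Unknown monotone link.} The law of $X$ is log-concave. Nothing
further is assumed about $\mu$.
\end{itemize}
The designs simulated in \cite{BLG} are linear images of independent uniform
variables, so they are log-concave. Condition \eqref{eq:ident} says that the
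true index is not close to a function of a different index. The next lemma,
proved in Appendix~\ref{a:lem}, gives a simple sufficient condition.

\begin{lem}\label{lem:dens}
Suppose that $\PP(\xi\in J)\ge a>0$, and that every centred pair $(z,w)$ of
affine functions of $X$ with identity covariance has a density bounded by $U$.
Then the left side of \eqref{eq:ident} is at least
$a^4\sigma(\beta)^2/(512U^2)$.
\end{lem}

The density assumption holds for every linear image of a vector of independent
standardized variables with uniformly bounded densities \cite{RV}.

\subsection{The sliced Group Lasso}

Let $\Sigma_{gg}$ be the $g$th diagonal block of $\Sigma$. Choose
$\nu\le L^2$ such that $\nu\ge\max(1,\|\Sigma_{gg}\|_{\rm op})/d_g$ for all
$g$. The value $\nu=L^2$ is always admissible. Set
\[
\ell=\log(pn),\qquad r_n=\sqrt{\frac{1+\nu\ell}{n}} .
\]
Given a large tuning constant $K$, let
\[
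q=1-1/K,\qquad \eta=K^{-1/2},\qquad \zeta=K\sqrt{\ell/n}\,\log(en/\ell).
\]
Let $T\le K\log n$ be the smallest integer with $q^T\le n^{-1/2}$, and put
\[
\lambda_t=Kr_nq^{t-T}\quad(0\le t\le T),\qquad
N_t=\Big\lfloor\frac{nq^{T-t}}{2K}\Big\rfloor\quad(1\le t\le T).
\]
Since $\sum_tN_t\le n/2$, the second half of the sample contains disjoint
batches $I_1,\dots,I_T$ of these sizes.

The first half supplies a quadratic form and a convex set. Let
$n_0=\lfloor n/4\rfloor$ and $\hS=n_0^{-1}\sum_{j\le n_0}D_jD_j^T$. In (S1),
take $D_j=X_j$ and $\Lambda=\{\beta:\|\beta\|_R\le B\}$. In (S2) and (S3), take
$D_j=(X_{2j-1}-X_{2j})/\sqrt2$ and
\[
\hat b=\frac1{n_0}\sum_{j\le n_0}D_j\frac{Z_{2j-1}-Z_{2j}}{\sqrt2},\qquad
\Lambda=\big\{\beta:\ \hat b^T\beta=1,\ \|\beta\|_{\hS}\le5M,\
\|\beta\|_R\le1/\zeta\big\}.
\]
If $\Lambda$ is empty, return $0$. Otherwise let $\beta_0$ minimize
$\|\cdot\|_R$ on $\Lambda$, and for $t=1,\dots,T$ solve the convex problem
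\begin{equation}\label{eq:step}
\beta_t\in\operatorname*{argmin}_{\beta\in\Lambda}
\Big\{\tfrac12\|\beta-\beta_{t-1}\|_{\hS}^2-\eta\,\hat V_t^T\beta
+\lambda_t\|\beta\|_R\Big\},\qquad
\hat V_t=\frac1{N_t}\sum_{i\in I_t}X_i(Z_i-\hat Z_i).
\end{equation}
Ties are broken by least Euclidean norm. The estimator is
$\hat\beta_n=\beta_T$.

It remains to define the fitted values $\hat Z_i$. In (S1) we take
$\hat Z_i=\mu(\beta_{t-1}^TX_i)$. In (S2) and (S3) we cut the current index
into slices. For $\beta\ne0$ let
\[
h(\beta)=\|\beta\|_R/\sqrt n,\qquad
\cS_\beta(x)=\lfloor\beta^Tx/h(\beta)\rfloor .
\]
Then $\hat Z_i$ is the average of the $Z_j$, $j\in I_t$, for which
$\cS_{\beta_{t-1}}(X_j)=\cS_{\beta_{t-1}}(X_i)$. By (A.1), at most
$2L\sqrt n+2$ slices can be occupied.

Several ingredients are borrowed. Alternating between a fit of the link and a
step along the residuals is the principle of the Isotron \cite{KS}. Removing an
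unknown function by comparing nearby observations is classical in partially
linear models \cite{Yat}. A geometrically decreasing penalty is used in
\cite{XZ}.

\section{Main Results}\label{s:main}

\subsection{Bounds for estimation and prediction error}

Let $H^*=\{g:\beta^{*g}\ne0\}$, $m^*=|H^*|$ and
$\gamma^*=\sum_{g\in H^*}d_g$. For a set $H$ of groups, $v_H$ is $v$ with the
other blocks set to zero.

\medskip\noindent\textbf{Definition (Group Stabil condition).}
$\Sigma$ satisfies $GS(k)$, $0<k<1$, if
$\|\delta\|_\Sigma^2\ge k\|\delta_{H^*}\|_2^2$ whenever
$\|\delta_{H^{*c}}\|_R\le3\|\delta_{H^*}\|_R$.
\medskip

This follows from the condition $GS(3,\frac1{2n},k)$ of \cite{BLG} by rescaling
$\delta$. We assume it from now on and write $\Gamma=\gamma^*/k\ge1$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compat}
\|\delta_{H^*}\|_R-\tfrac13\|\delta_{H^{*c}}\|_R
\le\sqrt\Gamma\,\|\delta\|_\Sigma\qquad\text{for all }\delta\in\R^p ,
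\end{equation}
because the left side is negative outside the cone.

Fix $A\ge1$. The letters $c,C,K_0$ denote positive constants that depend only
on $(A,L,B,F,\tau)$ in (S1), and only on $(A,L,M)$ in (S2) and (S3). The values
of $c$ and $C$ may change from line to line, but they never depend on $K$. We
take $K\ge K_0$ and assume
\begin{equation}\label{eq:n}
n\ge C_1\,\Gamma\,\ell\,\log^2(e\Gamma).
\end{equation}
The function $x/\log^2(ex)$ increases for $x\ge e$, so \eqref{eq:n} gives
$\zeta^2\Gamma\le K^2(3+\log C_1)^2/C_1$. We choose $C_1=C_1(K)$ so that
\begin{equation}\label{eq:small}
\zeta\sqrt\Gamma\le K^{-4}.
\end{equation}
Then $n\ge K^{10}\Gamma\ell$, and so $\ell/n\le1/\gamma^*\le\nu$. For $K_0$
large it follows that
\begin{equation}\label{eq:orders}
\max(n^{-1/2},\ell/n)\le r_n,\qquad \sqrt K\,r_n\le\zeta/2,\qquad
N_t\ge\max\Big(2,\frac{nq^{T-t}}{4K}\Big).
\end{equation}

The population counterpart of $\hat V_t$ is $V(\beta_{t-1})$, where
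\[
V(\beta)=\E\big[X(Z-\mu(\beta^TX))\big]\ \text{ in (S1)},\qquad
V(\beta)=\E\Cov\big(X,Z\,|\,\cS_\beta(X)\big)\ \text{ in (S2), (S3)}.
\]
Let $\mathcal A$ be the event on which, for all $v\in\R^p$,
\begin{equation}\label{eq:iso}
\|v\|_\Sigma\le2\|v\|_{\hS}+\zeta\|v\|_R,\qquad
\|v\|_{\hS}\le2\|v\|_\Sigma+\zeta\|v\|_R,
\end{equation}
and, in (S2) and (S3), $\|\hat b-b\|_*\le\sqrt K\,r_n$. Let $\mathcal B$ be the
event on which
\[
\eta\,\|\hat V_t-V(\beta_{t-1})\|_*\le\lambda_t/4
\]
at every step that is carried out.

\begin{prop}\label{prop:prob}
$\PP(\mathcal A\cap\mathcal B)\ge1-(pn)^{-A}$.
\end{prop}

The proof is in Appendix~\ref{a:prob}. It explains why no nonparametric term
appears. The slice averages estimate the link poorly. However, each slice adds
only $O(1)$ to the error of $N_t\hat V_t$, and there are $O(\sqrt n)$ slices.
Their total effect is no larger than the ordinary sampling error.

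Next we need $V(\beta)$ to point towards the target, with a length proportional
to the distance from it.

\begin{lem}\label{lem:align}
In (S2) and (S3), let $\|\beta\|_\Sigma\ge1$, and write $V=V(\beta)$,
$\sigma=\sigma(\beta)$, $h=h(\beta)$. Then, for all $v\in\R^p$,
\[
V^T\beta^*\ge c\sigma^2,\qquad |V^Tv|\le C(\sigma+h)\|v\|_\Sigma,\qquad
|V^T\beta|\le Ch(\sigma+h).
\]
\end{lem}

The proof is in Appendix~\ref{a:lem}. The first inequality is related to the
alignment sharpness of Zarifis, Wang, Diakonikolas and Diakonikolas
\cite{ZWDD}, who use bounds on planar marginals to learn Lipschitz links
agnostically, without sparsity.

Put $\beta^\circ=\beta^*$ in (S1), and $\beta^\circ=\beta^*/\hat b^T\beta^*$ in
(S2) and (S3).

\begin{prop}\label{prop:drift}
On $\mathcal A$ we have $\beta^\circ\in\Lambda$ and
$\|\beta^\circ\|_R\le C\sqrt\Gamma$. For $\beta\in\Lambda$ let
\[
\delta=\beta-\beta^\circ,\qquad u=\|\delta\|_{\hS},\qquad
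s=r_n\sqrt\Gamma+\zeta\|\delta\|_R .
\]
Then, on $\mathcal A$ and for all $v\in\R^p$,
\[
V(\beta)^T\delta\le-cu^2+Cs^2,\qquad |V(\beta)^Tv|\le C(u+s)\|v\|_\Sigma .
\]
\end{prop}

\begin{proof}
In (S1), $\mu'(x)$ is the covariance of $\tau(Y)$ and $Y$ under the parameter
$x$. It is positive and continuous, so $c\le\mu'\le C$ on $[-LB,LB]$. Hence
\begin{equation}\label{eq:S1}
V(\beta)^T\delta\le-c\|\delta\|_\Sigma^2,\qquad
|V(\beta)^Tv|\le C\|\delta\|_\Sigma\|v\|_\Sigma ,
\end{equation}
and the result follows from \eqref{eq:iso}.

Consider (S2) and (S3). By \eqref{eq:compat},
$\|\beta^*\|_R\le M\sqrt\Gamma$. By \eqref{eq:orders},
$\|\hat b-b\|_*\le\zeta/2$. By \eqref{eq:small} we may assume
$2M\zeta\sqrt\Gamma\le1$. Therefore $|\hat b^T\beta^*-1|\le1/2$,
$\|\beta^\circ\|_R\le2M\sqrt\Gamma\le1/\zeta$ and
$\|\beta^\circ\|_{\hS}\le4M+1\le5M$. So $\beta^\circ\in\Lambda$.

For $\beta\in\Lambda$ we have $b^T\beta\ge1/2$. With \eqref{eq:iso} this gives
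$1\le\|\beta\|_\Sigma\le10M+1$. Write $\delta=a\beta^*+w$ with
$w^T\Sigma\beta^*=0$. Then $\|w\|_\Sigma=\sigma\|\beta\|_\Sigma$, where
$\sigma=\sigma(\beta)$. Since $\hat b^T\delta=0$ and $b^T\beta^*=1$,
\[
|a|\le|b^Tw|+|(b-\hat b)^T\delta|\le\|w\|_\Sigma+\zeta\|\delta\|_R .
\]
Thus $\sigma\le\|\delta\|_\Sigma\le C(\sigma+s)$. By \eqref{eq:iso},
$\sigma\le2u+s$ and $u\le C(\sigma+s)$. Also
$h=h(\beta)\le(\|\beta^\circ\|_R+\|\delta\|_R)/\sqrt n\le Cs$. The bound on
$|V(\beta)^Tv|$ now follows from Lemma~\ref{lem:align}. The same lemma gives
\[
V(\beta)^T\delta=V(\beta)^T\beta-V(\beta)^T\beta^\circ
\le Ch(\sigma+h)-c\sigma^2\le-\tfrac c2\sigma^2+Ch^2 ,
\]
and we conclude from $h\le Cs$ and $u\le C(\sigma+s)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume (A.1), (A.2), $GS(k)$ and one of (S1), (S2), (S3). For every $K\ge K_0$
there are $C_1,C_2$, depending only on $K$ and on the quantities that determine
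$K_0$, with the following property. If \eqref{eq:n} holds, then with
probability at least $1-(pn)^{-A}$,
\[
\|\hat\beta_n-\beta^*\|_R\le\frac{C_2}{k}\,r_n\gamma^*,\qquad
\sum_g\|\hat\beta_n^g-\beta^{*g}\|_2
\le\frac{C_2}{k\sqrt{\min_gd_g}}\,r_n\gamma^*,
\]
and
\[
\|\hat\beta_n-\beta^*\|_\Sigma^2\le\frac{C_2}{k}\,r_n^2\gamma^*
=C_2\,\frac{\gamma^*\,(1+\nu\log(pn))}{kn}.
\]
\end{theorem}

The last quantity is the prediction error $\E(\hat\beta_n^TX-\beta^{*T}X)^2$
for a new $X$. When the link is unknown, $X$ is centred in this expression.

Let us compare with \cite{BLG}. There $G\gg n$, and the stated probability is
nontrivial only if the group sizes are polynomial in $G$. In that case
$\ell\asymp\log G$, and setting (S1) with $\nu=L^2$ gives their three
inequalities up to constants. Condition \eqref{eq:n} excludes nothing of
interest. If it fails, then $\Gamma\sqrt{\ell/n}$ is bounded below. Their
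estimation bound is then of constant order, and their prediction bound is no
better than the rate $\sqrt{\ell/n}$, which needs no Stabil condition
\cite[Chapter~6]{BvdG}. For groups of size $d$ with
$\|\Sigma_{gg}\|_{\rm op}=O(1)$, the choice $\nu\asymp1/d$ replaces their
$m^*d\log G$ by $m^*(d+\ell)$. This form of the rate is familiar for a known
link \cite{LPGT,NRWY,BK,Ded}, and we do not claim it as new in (S1).

The new content is in (S2) and (S3). The same bounds hold with no exponential
family, no knowledge of the link and no bound $B$. In (S3) the curvature of the
model plays no role at all: the constants depend on the conditional law of $Y$
only through \eqref{eq:norm}. The required sample size is linear in
$\gamma^*/k$ up to logarithms.

\subsection{The Lasso case and optimality}

Take groups of size one, with $s^*$ nonzero coefficients.
Theorem~\ref{th:main} then gives
\[
\|\hat\beta_n-\beta^*\|_1=O\Big(\frac{s^*}{k}\sqrt{\frac{\log(pn)}n}\Big),
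\qquad
\|\hat\beta_n-\beta^*\|_\Sigma^2=O\Big(\frac{s^*\log(pn)}{kn}\Big).
\]
Up to the argument of the logarithm, this is the rate of Plan and Vershynin
\cite{PV} for Gaussian designs. In (S2) and (S3) it replaces the order
$n^{-2/3}$ of \cite{DSBR} by $n^{-1}$, and in (S3) it also removes the
Lipschitz assumption.

The penalized likelihood does not have this property. Let $X$ be uniform on
$[-1,1]^2$ and $Y=(2X_1+X_2)^3$, which falls under (S3). With the Gaussian
likelihood and a vanishing penalty, the Group Lasso converges to
$3\E(XY)=(34,23)/5$. This is not a multiple of $(2,1)$.

The Group Stabil condition alone is not enough for an unknown link. Let $X$ be
uniform on $\{-1,1\}^p$, so that $\Sigma$ is the identity. The indices
$X_1+2X_2$ and $X_1+3X_2$ are increasing bi-Lipschitz functions of each other,
so they cannot be distinguished.

Finally, a standard packing argument, as in \cite{LPGT}, shows that knowing the
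link would not improve the rate.

\begin{prop}\label{prop:lower}
Let all groups have size $d$, let $2\le m\le G/8$, and let $X$ be uniform on
$[-\sqrt3,\sqrt3]^p$. Let $Y$ follow the logistic model whose parameter is a
unit vector $\theta$ with at most $m$ nonzero groups. There is an absolute
constant $c>0$ such that every estimator $\hat\theta\ne0$ satisfies
\[
\sup_\theta\ \PP_\theta\Big(\sin^2\angle(\hat\theta,\theta)\ge
c\min\Big\{1,\frac{m(d+\log(G/m))}{n}\Big\}\Big)\ge\frac12 .
\]
\end{prop}

\begin{proof}
There is a $\frac12$-separated set $\mathcal V$ of at least $8$ unit vectors,
each supported on $m-1$ of the groups $2,\dots,G$, with
$\log|\mathcal V|\ge cm(d+\log(G/m))$. Indeed, take the largest of three sets:
a maximal packing of the unit sphere on a fixed support, a normalized
Varshamov--Gilbert code of weight $m-1$ that uses one coordinate per group, and
eight vectors with disjoint supports.

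Let $\epsilon^2=\min\{1/4,\log|\mathcal V|/(3n)\}$ and
$\theta_v=\sqrt{1-\epsilon^2}\,e_1+\epsilon v$, with $e_1$ in the first group.
The sine of the angle is a metric on lines, and the lines $\R\theta_v$ are at
distance at least $\epsilon/3$ from each other. In the logistic model
$\psi''\le1/4$, so the Kullback--Leibler divergence between two of the samples
is at most $n\|\theta_v-\theta_{v'}\|_2^2/8\le n\epsilon^2/2$. By Fano's
inequality, every test has error probability at least
$1-(n\epsilon^2/2+\log2)/\log|\mathcal V|\ge1/2$.
\end{proof}

This model satisfies (S3) with an absolute $M$, by the argument used for
Corollary~\ref{cor:poisson} below. It also has $k\asymp1$ and $\nu=1/d$. So the
prediction bound of Theorem~\ref{th:main} has the minimax order whenever
$\log(pn)\asymp\log(G/m)$.

\section{Applications and extensions}\label{s:appl}

\subsection{Poisson regression with unknown overdispersion}

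For Poisson regression, the prediction bound of \cite{BLG} contains the factor
$e^{52LB}$. For log-concave covariates, the direction of the parameter can be
estimated with no such factor, and in a larger model. Let $W\ge0$ be unobserved
and independent of $X$. Suppose that, given $(X,W)$, the response $Y$ is
Poisson with mean $W\exp(\theta^T(X-\E X))$. Taking $W=1$ gives Poisson
regression, a gamma law gives negative binomial regression, and an atom at zero
gives zero inflation.

\begin{corollary}\label{cor:poisson}
Let $X$ be log-concave and satisfy (A.1), and let $\Sigma=\Cov(X)$ satisfy
$GS(k)$ for the support of $\theta$. Assume $\|\theta\|_\Sigma\ge1$ and
$\PP(\frac12\le W\le2)\ge\frac1{10}$. With $\tau(y)=\one\{y>0\}$, setting (S3)
holds for a positive multiple $\beta^*$ of $\theta$ and an absolute constant
$M$. Hence, under \eqref{eq:n} and with probability at least $1-(pn)^{-A}$,
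\[
1-\operatorname{Corr}(\hat\beta_n^TX,\theta^TX)^2
\le C_2\frac{\gamma^*(1+\nu\log(pn))}{kn},
\]
where $C_2$ depends neither on $\theta$ nor on the law of $W$.
\end{corollary}

\begin{proof}
The function $\mu_0(x)=1-\E\exp(-We^x)$ is nondecreasing, and on $[-1,1]$ its
slope is at least an absolute constant $c$. Let
$z=\theta^T(X-\E X)/\|\theta\|_\Sigma$. Then
\[
\Cov(z,Z)=\E\big[z\{\mu_0(\|\theta\|_\Sigma z)-\mu_0(0)\}\big]
\ge c\,\E\big[z^2\one\{|z|\le1\}\big].
\]
By \eqref{eq:lc} below, the right side is at least an absolute constant $1/M$.
So \eqref{eq:norm} holds for $\beta^*=\theta/b^T\theta$. Apply
Theorem~\ref{th:main} and
$\sigma(\hat\beta_n)\le\|\hat\beta_n-\beta^*\|_\Sigma/\|\beta^*\|_\Sigma$.
\end{proof}

\subsection{Canonical models with an unknown family}

If the link is canonical and only $F$ is unknown, condition \eqref{eq:ident} is
unnecessary and the scale of $\beta^*$ can be recovered. This rests on the
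pairwise conditioning used in \cite{NZL}, which fits directly into our proof.
Let $\phi(x)=1/(1+e^{-x})$. For two independent observations put
\[
\Xi(\beta)=(X-X')\operatorname{sign}(Y-Y')\,
\phi\big(-(Y-Y')(X-X')^T\beta\big).
\]

\begin{corollary}
Assume (A.1) and (S1), but with $F$ unknown and with $GS(k)$ for
$\Sigma=\Cov(X)$. Use $\Lambda=\{\|\beta\|_R\le B\}$ and
$D_j=(X_{2j-1}-X_{2j})/\sqrt2$. Let $\hat V_t$ be the average of
$\Xi(\beta_{t-1})$ over $\lfloor N_t/2\rfloor$ disjoint pairs in $I_t$. Then
the conclusion of Theorem~\ref{th:main} holds.
\end{corollary}

\begin{proof}
Let $V=\E\,\Xi$, $\Delta=X-X'$ and $R=|Y-Y'|$. Condition on $X$, $X'$ and the
unordered pair $\{Y,Y'\}$. If $R>0$, the event $Y>Y'$ has probability
$\phi(R\Delta^T\beta^*)$. Therefore
\[
V(\beta)=\E\big[\Delta\{\phi(R\Delta^T\beta^*)-\phi(R\Delta^T\beta)\}\big]
=-\E[\omega\Delta\Delta^T](\beta-\beta^*),
\]
where $\omega=\omega_\beta(X,X')$ lies between $\E[R\phi'(2LBR)|X,X']$ and
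$\E[R|X,X']/4$. Both bounds are positive continuous functions of the two
natural parameters on $[-LB,LB]^2$. So \eqref{eq:S1} holds, and with it
Proposition~\ref{prop:drift}. Proposition~\ref{prop:prob} is proved as in (S1),
because Lemma~\ref{lem:bern} applies to $\Xi(\beta)$. The argument of
Appendix~\ref{a:main} is unchanged.
\end{proof}

\section{Conclusion}

The oracle inequalities of \cite{BLG} can be attained without a correct
likelihood. A monotone dependence on the linear predictor is enough, provided
that the design is log-concave, or that the link is Lipschitz and the index is
identifiable as in (S2). The rate is the one obtained with a known link. Some
limitations remain. The covariates are bounded, the tuning constant depends on
$L$ and $M$, and we have not optimized the constants or the logarithms in
\eqref{eq:n}. We have not studied the procedure numerically.

\appendix
\section{Proof of Theorem~\ref{th:main}}

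\subsection{The main steps of the proof}\label{a:main}

We work on $\mathcal A\cap\mathcal B$. Put
\[
\delta_t=\beta_t-\beta^\circ,\quad u_t=\|\delta_t\|_{\hS},\quad
\rho_t=\|\delta_t\|_R,\quad \Psi_t=u_t^2+\tfrac12\lambda_t\rho_t,\quad
\epsilon_t=K^2\sqrt\Gamma\,\lambda_t .
\]
We prove by induction that $\Psi_t\le\epsilon_t^2$.

\emph{Start.} Both $\beta_0$ and $\beta^\circ$ lie in $\Lambda$, so $u_0\le C$.
By the choice of $\beta_0$, $\rho_0\le2\|\beta^\circ\|_R\le C\sqrt\Gamma$.
Since $\lambda_0\ge Kr_n\sqrt n\ge1$, we get
$\Psi_0\le C\Gamma\lambda_0^2\le\epsilon_0^2$ for $K_0$ large.

\emph{One step.} Let $t\ge1$, $\Delta=\beta_t-\beta_{t-1}$ and
$V=V(\beta_{t-1})$. The first-order condition for \eqref{eq:step}, tested at
$\beta^\circ\in\Lambda$, is
\[
\Delta^T\hS\delta_t\le\eta\hat V_t^T\delta_t
+\lambda_t(\|\beta^\circ\|_R-\|\beta_t\|_R).
\]
The left side equals $\frac12(u_t^2-u_{t-1}^2+\|\Delta\|_{\hS}^2)$. Let
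$x=\|(\delta_t)_{H^*}\|_R$ and $y=\|(\delta_t)_{H^{*c}}\|_R$. As $\beta^\circ$
is supported on $H^*$, on $\mathcal B$ the right side is at most
\[
\eta V^T\delta_t+\tfrac{\lambda_t}4(x+y)+\lambda_t(x-y)
=\eta V^T\delta_t-\tfrac{\lambda_t}4\rho_t
+\tfrac32\lambda_t\big(x-\tfrac y3\big).
\]
Using \eqref{eq:compat} and $\delta_t=\delta_{t-1}+\Delta$, we obtain
\begin{equation}\label{eq:basic}
\Psi_t+\|\Delta\|_{\hS}^2\le u_{t-1}^2+2\eta V^T\delta_{t-1}+2\eta V^T\Delta
+3\lambda_t\sqrt\Gamma\,\|\delta_t\|_\Sigma .
\end{equation}
Let $s=r_n\sqrt\Gamma+\zeta\rho_{t-1}$. Proposition~\ref{prop:drift} gives
$V^T\delta_{t-1}\le-cu_{t-1}^2+Cs^2$. With \eqref{eq:iso} it also gives
\begin{align*}
2\eta V^T\Delta
&\le C\eta(u_{t-1}+s)\big(\|\Delta\|_{\hS}+\zeta(\rho_{t-1}+\rho_t)\big)\\
&\le\|\Delta\|_{\hS}^2+C\eta^2(u_{t-1}^2+s^2)
+C(u_{t-1}+s)\,\zeta(\rho_{t-1}+\rho_t).
\end{align*}
Insert these bounds in \eqref{eq:basic}. The coefficient of $u_{t-1}^2$ is
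$1-2cK^{-1/2}+C/K$, which is at most $1-3/K\le q^3$ for $K_0$ large. Hence
\begin{equation}\label{eq:rec}
\Psi_t\le q^3u_{t-1}^2+Cs^2+C(u_{t-1}+s)\,\zeta(\rho_{t-1}+\rho_t)
+3\lambda_t\sqrt\Gamma\,(2u_t+\zeta\rho_t).
\end{equation}

\emph{Induction.} Suppose that $\Psi_{t-1}\le\epsilon_{t-1}^2$. Then
$u_{t-1}\le\epsilon_{t-1}=\epsilon_t/q\le2\epsilon_t$. By \eqref{eq:small},
\[
\zeta\rho_{t-1}\le\frac{2\zeta\epsilon_{t-1}^2}{\lambda_{t-1}}
\le\frac{4\epsilon_t}{K^2},\qquad
s\le\frac{5\epsilon_t}{K^2},\qquad
\epsilon_t\,\zeta\rho_t\le\frac{\lambda_t\rho_t}{K^2}\le\frac{2\Psi_t}{K^2}.
\]
Moreover $\lambda_t\sqrt\Gamma=\epsilon_t/K^2$ and
$2\epsilon_tu_t\le\epsilon_t^2+\Psi_t$. So \eqref{eq:rec} yields
\[
\Psi_t\le\Big(1-\frac1K\Big)\epsilon_t^2+\frac C{K^2}(\epsilon_t^2+\Psi_t).
\]
For $K\ge2C$ this implies $\Psi_t\le\epsilon_t^2$.

\emph{Conclusion.} Since $\lambda_T=Kr_n$, we have
\[
\rho_T\le2K^5r_n\Gamma,\qquad
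\|\delta_T\|_\Sigma\le2u_T+\zeta\rho_T\le3K^3r_n\sqrt\Gamma .
\]
In (S1), $\delta_T=\hat\beta_n-\beta^*$. In (S2) and (S3),
$\beta^\circ-\beta^*=a\beta^*$ with
\[
|a|\le2|(\hat b-b)^T\beta^*|\le2\sqrt K\,Mr_n\sqrt\Gamma .
\]
As $\|\beta^*\|_\Sigma\le M$ and $\|\beta^*\|_R\le M\sqrt\Gamma$, the first and
third inequalities of the theorem follow. The second is a consequence of the
first, and Proposition~\ref{prop:prob} gives the probability. \qed

\subsection{Proof of Proposition~\ref{prop:prob}}\label{a:prob}

We use two concentration results. The first is \cite[Theorem~1.1]{BDJR}, taken
at a fixed accuracy.

\medskip\noindent\textbf{Theorem.} \emph{There are absolute constants
$c',C'>0$ with the following property. Let $D_1,\dots,D_N$ be independent
copies of $D\in\R^p$, with $\|D\|_\infty\le L'$ and $L'\ge1$. Let $s\ge1$ and
$N\ge C'L'^2s\log(ep)\log^2(eL'^2s)$. With probability at least
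$1-2\exp(-c'N/(L'^2s))$,
\[
\Big|\frac1N\sum_j(v^TD_j)^2-\E(v^TD)^2\Big|\le\frac14
\]
for all $v$ such that $\|v\|_1\le\sqrt s$ and $\E(v^TD)^2\le1$.}

\begin{lem}\label{lem:bern}
Let $W_1,\dots,W_N$ be independent copies of $W\in\R^p$. Assume
$\|W\|_\infty\le2L$ and $\E(v^TW)^2\le2\|v\|_\Sigma^2$ for all $v$. With
probability at least $1-pe^{-x}$,
\[
\Big\|\frac1N\sum_iW_i-\E W\Big\|_*
\le C\Big(\sqrt{\frac{1+\nu x}N}+\frac xN\Big).
\]
\end{lem}

\begin{proof}
Let $\bar U$ be the mean of $N$ i.i.d.\ centred vectors of Euclidean norm at
most $a$, whose covariance has operator norm at most $v$. By Bousquet's
inequality \cite{Bou}, with probability at least $1-e^{-x}$,
\[
\|\bar U\|_2\le2\E\|\bar U\|_2+\sqrt{2vx/N}+2ax/N .
\]
Also $\E\|\bar U\|_2\le a/\sqrt N$. Apply this to
$(W^g-\E W^g)/\sqrt{d_g}$, with $a=4L$ and $v=2\nu$, and take a union bound
over $g$.
\end{proof}

Set $x=(A+3)\ell$.

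\emph{The event $\mathcal A$.} Apply the theorem with $N=n_0$, $L'=2L$ and
$s=\zeta^{-2}\ge1$. By the definition of $\zeta$, its hypothesis holds for
$K_0$ large, and the failure probability is at most
$2e^{-cK^2\ell}\le e^{-x}$. By homogeneity and $\|v\|_1\le\|v\|_R$,
\[
\big|\|v\|_{\hS}^2-\|v\|_\Sigma^2\big|
\le\tfrac14\max\big(\|v\|_\Sigma^2,\zeta^2\|v\|_R^2\big)
\qquad\text{for all }v .
\]
This implies \eqref{eq:iso}. Next apply Lemma~\ref{lem:bern} to
$W=\frac12(X-X')(Z-Z')$. By \eqref{eq:orders},
$\|\hat b-b\|_*\le Cr_n\le\sqrt K\,r_n$.

\emph{The event $\mathcal B$.} Fix $t$ and condition on the data used before
step $t$. Then $\beta=\beta_{t-1}$ is fixed, and the observations in $I_t$ are
i.i.d. We claim that, with probability at least $1-2pe^{-x}$,
\begin{equation}\label{eq:dev}
\|\hat V_t-V(\beta)\|_*
\le C\Big(\sqrt{\frac{1+\nu\ell}{N_t}}+\frac{\sqrt n+\ell}{N_t}\Big).
\end{equation}
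In (S1) this is Lemma~\ref{lem:bern} with $W=X(Z-\mu(\beta^TX))$.

In (S2) and (S3), write $\cS=\cS_\beta(X)$, $m_j=\E(X|\cS=j)$ and
$m_j'=\E(Z|\cS=j)$. Let $n_j$ be the number of observations of $I_t$ in slice
$j$, and let $\bar X_j,\bar Z_j$ be their averages. Then
\[
N_t\hat V_t=\sum_{i\in I_t}W_i-\sum_{j:\,n_j\ge1}n_j(\bar X_j-m_j)(\bar Z_j-m_j'),
\]
where the $W_i$ are independent copies of $W=(X-m_{\cS})(Z-m'_{\cS})$. We have
$\E W=V(\beta)$, and Lemma~\ref{lem:bern} applies to $W$.

For the second sum, fix a coordinate $l$ and condition on the slice of every
observation. Put
\[
\alpha_j=\sqrt{n_j}\,(\bar X_j-m_j)_l/L,\qquad
\alpha_j'=\sqrt{n_j}\,(\bar Z_j-m_j').
\]
The pairs $(\alpha_j,\alpha_j')$ are independent. By Hoeffding's lemma each
component is sub-Gaussian with variance proxy $1$. Hence
$\E e^{\alpha_j^2/4}\le\sqrt2$, and likewise for $\alpha_j'$. The
Cauchy--Schwarz inequality gives $\E e^{|\alpha_j\alpha_j'|/4}\le\sqrt2$. Let
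$Q\le2L\sqrt n+2$ be the number of occupied slices. By Markov's inequality,
\[
\PP\Big(\sum_j|\alpha_j\alpha_j'|\ge2Q+4x\Big)\le2^{Q/2}e^{-Q/2-x}\le e^{-x}.
\]
A union bound over $l$ and the inequality $\|\cdot\|_*\le\|\cdot\|_\infty$
prove \eqref{eq:dev}.

By \eqref{eq:orders}, the right side of \eqref{eq:dev} is at most
$Cr_nn/N_t\le4C\lambda_t$. After multiplication by $\eta=K^{-1/2}$ it is at
most $\lambda_t/4$ for $K_0$ large. Since $T\le n$, the total failure
probability is at most $(2T+2)pe^{-x}\le(pn)^{-A}$. \qed

\subsection{Proofs of the technical lemmata}\label{a:lem}

Throughout, $z$ and $\xi_0$ are the centred and standardized versions of
$\beta^TX$ and $\xi$. With $\sigma=\sigma(\beta)$ and
$\kappa=\operatorname{Corr}(z,\xi_0)$,
\begin{equation}\label{eq:plane}
\xi_0=\kappa z+\sigma w,\qquad \kappa^2+\sigma^2=1 .
\end{equation}
If $\sigma>0$, then $(z,w)$ is a centred pair of affine functions of $X$ with
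identity covariance. If $\sigma=0$, we take $w=0$.

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
We may assume $\sigma>0$. Let $m(z)=\E(\pi(\xi)|z)$. Since
$\|\beta^*\|_\Sigma\ge2$, for each value of $z$ the inequality
$|\xi-m(z)|\le t\sigma$ confines $w$ to an interval of length at most $t$. Its
probability is therefore at most $\PP(|z|>R)+2RUt\le R^{-2}+2RUt$. For
$R=2/\sqrt a$ and $t=a^{3/2}/(16U)$ this equals $a/2$. Thus, with probability
at least $a/2$, we have $\xi\in J$ and $|\pi(\xi)-m(z)|>t\sigma$. Hence
$\E(\pi(\xi)-m(z))^2\ge at^2\sigma^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Dividing $\beta$ by $\|\beta\|_\Sigma\ge1$ leaves the slices and $V$ unchanged,
and divides $h$ by the same number. So we may assume $\|\beta\|_\Sigma=1$. The
slices are then the events $S_j=\{z_j\le z<z_j+h\}$, $j\in\mathbb Z$, where
$z_{j+1}=z_j+h$. Write $\cS=\cS_\beta(X)$. By (A.2),
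\[
V^Tv=\E\Cov\big(v^TX,\mu(\xi)\,|\,\cS\big).
\]

\emph{Setting (S2).} For all real $x,x'$,
\[
(x-x')(\mu(x)-\mu(x'))\ge(\pi(x)-\pi(x'))^2/M .
\]
Apply this to two copies of $\xi$ that are independent given $\cS$. Since $\cS$
is a function of $z$,
\[
V^T\beta^*\ge\frac1M\E\Var(\pi(\xi)|\cS)\ge\frac1M\E\Var(\pi(\xi)|z)
\ge\frac{\sigma^2}{M^2}.
\]
Next, $\Var(z|\cS)\le h^2$. By \eqref{eq:plane} and the Lipschitz property,
\[
\E\Var(\mu(\xi)|\cS)\le M^2\,\E\Var(\xi|\cS)\le M^4(\sigma+h)^2 .
\]
The other two inequalities follow by Cauchy--Schwarz.

\emph{Setting (S3).} Affine images of a log-concave law are log-concave. There
is an absolute $c_0>0$ such that every centred log-concave density $f$ with
identity covariance, on $\R$ or $\R^2$, satisfies (see \cite{LV,KiS})
\begin{equation}\label{eq:lc}
c_0\one\{\|x\|_2\le c_0\}\le f(x)\le c_0^{-1}e^{-c_0\|x\|_2}.
\end{equation}
Let $\chi_u=\one\{\xi_0>u\}$. Since $\mu$ is nondecreasing and $\xi_0$ has a
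density, there is a positive measure $\omega$ of mass at most $1$ such that
\[
\mu(\xi)=\text{constant}+\int\chi_u\,\omega(du)\qquad\text{almost surely}.
\]
We estimate the covariances with each $\chi_u$ and then integrate.

\emph{Upper bounds.} Let $\epsilon=\sigma+h$. If $\epsilon\ge1/2$, the
Cauchy--Schwarz inequality gives $|V^Tv|\le\|v\|_\Sigma/2$ and
$|V^T\beta|\le h/2$, which suffices. Assume $\epsilon<1/2$, so that
$|\kappa|\ge1/2$. Fix $u$ and put
\[
E_j=S_j\cap\big\{\chi_u\ne\one\{\kappa z_j>u\}\big\},\qquad
t_j=(\kappa z_j-u)/\epsilon .
\]
On $E_j$ the number $u$ lies between $\xi_0$ and $\kappa z_j$. By
\eqref{eq:plane}, this forces $|t_j|\le1+|w|$. Hence \eqref{eq:lc} gives
$\PP(E_j)\le Che^{-c|t_j|}$. The $t_j$ form an arithmetic progression whose
step has absolute value between $h/(2\epsilon)$ and $1$. Therefore
\begin{equation}\label{eq:sums}
\sum_j\PP(E_j)\le C\epsilon,\qquad \sum_j\sqrt{h\,\PP(E_j)}\le C\epsilon .
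\end{equation}
Let $y=v^T(X-\E X)$ with $\|v\|_\Sigma=1$. Applying \eqref{eq:lc} in the span
of $y$ and $z$ gives $\E[y^2\one_{S_j}]\le Ch$. On $S_j$, the variable $\chi_u$
differs from a constant only on $E_j$. So
\[
\PP(S_j)\,|\Cov(y,\chi_u|S_j)|\le C\sqrt{h\,\PP(E_j)},\qquad
\PP(S_j)\,|\Cov(z,\chi_u|S_j)|\le h\,\PP(E_j).
\]
Sum over $j$ using \eqref{eq:sums}, and integrate against $\omega$. This gives
$|V^Tv|\le C\epsilon$ and $|V^T\beta|\le Ch\epsilon$.

\emph{Lower bound.} For any integrable variable $U$,
\begin{equation}\label{eq:cov}
\Cov(U,\one\{U>0\})=\PP(U\le0)\,\E U_++\PP(U>0)\,\E U_-
\ge\min(\E U_+,\E U_-).
\end{equation}
In particular every $\Cov(\xi_0,\chi_u|S_j)$ is nonnegative, so we may assume
$\sigma>0$.

Let $a=1/(4M^2)$, and call $u$ central if $a\le\PP(\xi_0>u)\le1-a$. We have
$\Cov(\xi_0,\chi_u)\le1$ for all $u$, and $\Cov(\xi_0,\chi_u)\le\sqrt a$ if $u$
is not central. By \eqref{eq:norm},
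$\int\Cov(\xi_0,\chi_u)\,\omega(du)\ge1/M$. So the central points have
$\omega$-mass at least $1/(2M)$. As $\|\beta^*\|_\Sigma\ge2$, it is enough to
prove
\begin{equation}\label{eq:goal}
\E\Cov(\xi_0,\chi_u|\cS)\ge c\sigma^2\qquad\text{for every central }u .
\end{equation}

Let $f$ be the density of $(z,w)$. Regard $\xi_0$ as the linear form
\eqref{eq:plane} on the plane, which has norm one. We first find a disc of
radius $\varrho\ge c$, centred on the line $\{\xi_0=u\}$, on which $f\ge c$. By
symmetry we may take $u\ge0$.

The density of $\xi_0$ is at most $1/c_0$, so $\PP(\xi_0>u+c_1)\ge a/2$ for
$c_1=ac_0/2$. For $R=\sqrt{8/a}$ we have $\PP(z^2+w^2>R^2)\le a/4$. Hence some
point $x_0$ satisfies
\[
\|x_0\|_2\le R,\qquad \xi_0(x_0)\ge u+c_1,\qquad f(x_0)\ge\frac{a}{4\pi R^2}.
\]
By log-concavity and \eqref{eq:lc}, $f\ge c$ on the convex hull of $x_0$ and
the disc of radius $c_0$ about the origin. Let $t=u/\xi_0(x_0)$. The hull
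contains the disc with centre $tx_0$ and radius
$\varrho=(1-t)c_0\ge c_0c_1/R$. This is the required disc.

Let $\bar z$ be the first coordinate of its centre, and let
$I=[\bar z-\varrho\sigma/2,\bar z+\varrho\sigma/2]$. For $z\in I$, the vertical
line through $z$ meets $\{\xi_0=u\}$ at distance
$|z-\bar z|/\sigma\le\varrho/2$ from the centre. So the vertical segments of
length $\varrho/2$ above and below this point lie in the disc. Along them
$\xi_0-u$ has slope $\sigma$. Thus, for both signs,
\[
\int(\kappa z+\sigma w-u)_\pm\,f(z,w)\,dw\ge c\,\sigma\varrho^2/8
\qquad(z\in I).
\]
Applying \eqref{eq:cov} to $U=\xi_0-u$ conditionally on $S_j$, we get
\[
\PP(S_j)\Cov(\xi_0,\chi_u|S_j)\ge c\,\sigma\,\big|I\cap[z_j,z_j+h)\big| .
\]
Since $|I|=\varrho\sigma$, summing over $j$ proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALPV} A. Ai, A. Lapanowski, Y. Plan and R. Vershynin. One-bit
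compressed sensing with non-Gaussian measurements. \emph{Linear Algebra Appl.}
441, 2014.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression.
\emph{Electron. J. Stat.} 4, 2010.
\bibitem{BGH} F. Balabdaoui, P. Groeneboom and K. Hendrickx. Score estimation
in the monotone single-index model. \emph{Scand. J. Stat.} 46, 2019.
\bibitem{BK} P. C. Bellec and A. K. Kuchibhotla. First order expansion of
convex regularized estimators. arXiv:1910.05480, 2019.
\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of
Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{BLG} M. Blaz\`ere, J.-M. Loubes and F. Gamboa. Oracle inequalities for
a Group Lasso procedure applied to generalized linear models in high dimension.
arXiv:1308.2408, 2013.
\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its
application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci.
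Paris} 334, 2002.
\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse
recovery in bounded Riesz systems with applications to numerical methods for
PDEs. \emph{Appl. Comput. Harmon. Anal.} 53, 2021.
\bibitem{BvdG} P. B\"uhlmann and S. van de Geer. \emph{Statistics for
High-Dimensional Data}. Springer, 2011.
\bibitem{DSBR} R. Dai, H. Song, R. F. Barber and G. Raskutti. Convergence
guarantee for the sparse monotone single index model. \emph{Electron. J. Stat.}
16, 2022.
\bibitem{Ded} A. Dedieu. Improved error rates for sparse (group) learning with
Lipschitz loss functions. arXiv:1910.08880, 2019.
\bibitem{GMW} L. Goldstein, S. Minsker and X. Wei. Structured signal recovery
from non-linear and heavy-tailed measurements. \emph{IEEE Trans. Inform.
Theory} 64, 2018.
\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning
of generalized linear and single index models with isotonic regression.
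\emph{NIPS}, 2011.
\bibitem{KS} A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional
isotonic regression. \emph{COLT}, 2009.
\bibitem{KiS} A. K. H. Kim and R. Samworth. Global rates of convergence in
log-concave density estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem{LD} K.-C. Li and N. Duan. Regression analysis under link violation.
\emph{Ann. Statist.} 17, 1989.
\bibitem{LPGT} K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle
inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}
39, 2011.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{NRWY} S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statist. Sci.} 27, 2012.
\bibitem{NZL} Y. Ning, T. Zhao and H. Liu. A likelihood ratio framework for
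high-dimensional semiparametric regression. \emph{Ann. Statist.} 45, 2017.
\bibitem{OB} D. Ostrovskii and F. Bach. Finite-sample analysis of
$M$-estimators using self-concordance. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear
observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{Rad} P. Radchenko. High dimensional single index models.
\emph{J. Multivariate Anal.} 139, 2015.
\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear
images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{She} R. Sherman. The limiting distribution of the maximum rank
correlation estimator. \emph{Econometrica} 61, 1993.
\bibitem{XZ} L. Xiao and T. Zhang. A proximal-gradient homotopy method for the
sparse least-squares problem. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{YBL} Z. Yang, K. Balasubramanian and H. Liu. High-dimensional
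non-Gaussian single index models via thresholded score function estimation.
\emph{ICML}, 2017.
\bibitem{Yat} A. Yatchew. An elementary estimator of the partial linear model.
\emph{Econom. Lett.} 57, 1997.
\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in regression
with grouped variables. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{ZWDD} N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas.
Robustly learning single-index models via alignment sharpness. \emph{ICML},
2024.
\end{thebibliography}
\end{document}
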